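# MINIMAX ESTIMATION OF THE SUM OF SQUARED JUMPS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

A regression function, observed with i.i.d. errors at $n$ equidistant points, is the sum of a Hölder function of order $\alpha\ge1$ and a step function whose steps have length at least $\xi$. The target is the sum $\gamma$ of the squared jump sizes, which is assumed to be bounded. For normal errors we show that the minimax mean squared error is of order
$$\min\{1,\ (\xi n^{2\alpha})^{-1/(2\alpha+1)}+(n\xi)^{-1}+n^{-2}\xi^{-3}\}.$$
In the Lipschitz case we also obtain the exact asymptotic constant, both for $\xi\gg n^{-1/2}$ and for $n^{-2/3}\ll\xi\ll n^{-1/2}$. The first constant is an explicit multiple of the minimax constant for estimating a Lipschitz function at an endpoint. The second is $48\sigma^4$, where $\sigma^2$ is the error variance. A third constant is found for $\alpha>1$ in an intermediate range of spacings. The upper bounds require only a finite error variance. Given a fourth moment and undersmoothing, a studentized estimator of $\gamma$ and an estimator of $\sigma^2$ are jointly asymptotically normal.

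*Key words and phrases.* Change-points, exact minimax constant, quadratic functional, realized kernel, van Trees inequality, variance estimation.

## 1. Introduction.

**1.1. Background.** The sum $\gamma$ of the squared jump sizes measures how far a regression function is from being continuous. Müller and Stadtmüller (1999) showed that it can be estimated without locating the jumps, by regressing squared lagged differences on the lag. Their Theorems 4.1 and 4.2 give a mean squared error of order $n^{-2/3}$ and asymptotic normality. They assume a differentiable smooth part, a finite fourth error moment and, in the presence of jumps, a vanishing third moment. They give no lower bound over all estimators.

Much of the later work on this method concerns the error variance; see Tong and Wang (2005), Tong, Ma and Wang (2013) and Dai and Tong (2014). Closest to our setting are Hao, Niu and Xiao (2023). For pure step functions, they remove end effects and the third moment condition by arranging the data on a circle, and they develop a minimax theory for unbiased quadratic estimators of the variance. For the detection and location of many jumps, see Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) and Wu and Zhou (2024).

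A related problem is the estimation of the quadratic variation of a semimartingale observed with noise. Our basic statistics are versions of the flat-top realized kernels of Barndorff-Nielsen, Hansen, Lunde and Shephard (2008); compare Zhang (2006). The efficiency bounds of Gloter and Jacod (2001) for that problem concern diffusions, and involve neither a spacing constraint nor a smooth part that can imitate the jumps. To our knowledge, neither the minimax rate nor the minimax constant for $\gamma$ has been determined when the number of jumps grows.

**1.2. The model.** The data are
$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\qquad f=g+h. \tag{1.1}$$
The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Their law does not depend on $n$.

Fix $\alpha\ge1$ and $M,\Gamma>0$, and put $r=\lceil\alpha\rceil-1$. The smooth part satisfies, on $[0,1]$,
$$|g(x)-g(x')|\le M|x-x'|,\qquad |g^{(r)}(x)-g^{(r)}(x')|\le M|x-x'|^{\alpha-r}. \tag{1.2}$$
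The step part is $h=\sum_{\nu=1}^s\Delta_\nu1_{[\tau_\nu,1]}$, with $s\ge0$ unknown. With $\tau_0=0$ and $\tau_{s+1}=1$, we require
$$\min_{0\le\nu\le s}(\tau_{\nu+1}-\tau_\nu)\ge\xi,\qquad \gamma=\sum_{\nu=1}^s\Delta_\nu^2\le\Gamma. \tag{1.3}$$
Here $\xi\in(0,1/2]$ may depend on $n$. Let $\mathcal F(\xi)$ be the class of these functions $f$. We write
$$N=n\xi,\qquad m=\lfloor1/\xi\rfloor-1$$
for the smallest segment length and the largest number of jumps. The minimax risk under normal errors is
$$R_n(\xi)=\inf_{\hat\gamma}\sup_{f\in\mathcal F(\xi)}E(\hat\gamma-\gamma)^2. \tag{1.4}$$
The infimum extends over all estimators, including those that use $\sigma$.

**1.3. Aims and overview.** We determine the order of $R_n(\xi)$ for all $\alpha\ge1$ and all $\xi$. For $\alpha=1$, the setting of Müller and Stadtmüller, we also determine its exact asymptotic value throughout the range where uniformly consistent estimation is possible, except at the transition $\xi\asymp n^{-1/2}$. For $\alpha>1$ the exact value is obtained in two ranges of small spacings. The upper bounds hold for every error law in (1.1).

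The estimators are defined in Section 2. Section 3 contains the results on rates, constants and asymptotic normality. They are proved in Section 4, with technical lemmas in the Appendix.

## 2. Quadratic forms and proposed estimators.

A *kernel* is a function $k(x)=\int_{|x|}^\infty p(t)\,dt$ with $p\in C_c^\infty(0,1)$. It is therefore even, smooth, supported in $(-1,1)$ and constant near zero. It has *order* $\alpha$ if $\int k(x)x^q\,dx=0$ for all integers $0\le q<\alpha-1$. These conditions and $k(0)=1$ prescribe finitely many moments of $p$, so they can be met together.

Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a span $L$ and a fixed $\eta\in(0,1]$, set
$$w_i=\omega\Big(\frac{\min(i,n-i)-L}{\eta L}\Big),\qquad w_i^\circ=\omega\Big(\frac{\min(i,n-i)-1}{\eta L}\Big).$$
With $d_i=y_{i+1}-y_i$, our basic statistic is
$$Q(k)=\sum_{i,j=1}^{n-1}A_{ij}d_id_j,\qquad A_{ij}=\frac{w_i+w_j}{2}\,k\Big(\frac{i-j}{L}\Big). \tag{2.1}$$
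Unless stated otherwise, $\eta=1$. In one range of spacings we use instead
$$A_{ij}=w_i^\circ w_j^\circ\,k\Big(\frac{i-j}{L}\Big)+\frac12(w_i^\circ-w_j^\circ)^2\,1_{\{|i-j|=1\}}. \tag{2.2}$$
For either array and large $L$, the form $Q(k)$ contains no term $y_i^2$. This is why two error moments suffice. To first order, and away from the ends of the sample, the slope estimator of Müller and Stadtmüller corresponds to the cubic $k(x)=1-3x^2+2|x|^3$.

To reach the exact constant for $\alpha=1$ and $\xi\gg n^{-1/2}$, we combine several quadratic forms nonlinearly. Let $Q^{(z)}(k)$, $z\in\mathbb Z$, be (2.1) with $w_i$ replaced by
$$w_i\{\omega(i/L-z+1)-\omega(i/L-z)\},$$
so that $Q=\sum_zQ^{(z)}$. Let $S(x)=\operatorname{sign}(x)(|x|-n^{-1/2})_+$ and
$$\tilde Q(k)=\begin{cases}Q(k),&m>\log n,\\ \sum_zS(Q^{(z)}(k)),&m\le\log n.\end{cases} \tag{2.3}$$
For thresholding in the estimation of quadratic functionals, compare Cai and Low (2005).

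Given $\Lambda>0$, Lemma A3 provides functions $p_0,\dots,p_d$ and a compactly supported Lipschitz function $\varphi$ on $\mathbb R^d$. Let $k_l$ be the kernel belonging to $p_l$, and put
$$L^3=\frac{\Lambda^2\sigma^2n^2}{2M^2m},\qquad b^2=\frac{8\sigma^2}{L},\qquad \tilde Q_l=\tilde Q(k_l). \tag{2.4}$$
With $\Phi(u,x)=u\varphi(x/u)$ for $u>0$ and $\Phi(0,x)=0$, the estimator is
$$\hat\gamma^*=\tilde Q_0+b\,\Phi\Big(\sqrt{(\tilde Q_0)_+},\ b^{-1}(\tilde Q_1,\dots,\tilde Q_d)\Big). \tag{2.5}$$

## 3. Asymptotic results and inference for jumps.

We begin with the rate of convergence. Put
$$L_0=(\xi n^{2\alpha})^{1/(2\alpha+1)},\qquad \psi_n(\xi)=\min\Big\{1,\ \frac1{L_0}+\frac1{n\xi}+\frac1{n^2\xi^3}\Big\}.$$

**THEOREM 3.1.** *There are $c,C,n_0>0$, depending only on $\alpha,M,\Gamma,\sigma$, such that*
$$c\,\psi_n(\xi)\le R_n(\xi)\le C\psi_n(\xi)\qquad\text{for all } n\ge n_0,\ 0<\xi\le1/2.$$
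*For $\xi\ge n^{-2/3}$, this rate is attained under every error law in* (1.1) *by $Q(k)$, where $k$ has order $\alpha$, $k(0)=1$ and $L=\min(L_0,N/4)$.*

Thus $R_n(\xi)\to0$ if and only if $\xi n^{2/3}\to\infty$. For fixed $\xi$ the rate is $n^{-2\alpha/(2\alpha+1)}$. For $\alpha=1$ it is $m^{1/3}n^{-2/3}$ up to $m\asymp n^{1/2}$, and $m^3/n^2$ from there up to $m\asymp n^{2/3}$.

Müller and Stadtmüller take $g$ continuously differentiable and also control the quantity $\delta=\int g'^2+2\int g'\,dh$. Our lower bounds for $\alpha=1$ remain valid if $g\in C^1$ and $0\le\delta\le M^2$ are imposed. Indeed, every $M$-Lipschitz $g$ is a uniform limit of $C^1$ functions whose derivatives are bounded by $M$ and vanish at the jump points, so Fatou's lemma applies to the normal risks. Hence the rate $n^{-2/3}$ cannot hold uniformly over bounded $\gamma$ and $\delta$ when $\xi\to0$. At $\xi\asymp n^{-1/3}$, which their condition (A1) permits for their optimal span, the best uniform rate is $n^{-5/9}$.

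To state the constants, let $\rho(\Lambda)$ be the minimax mean squared error for $\theta(0)$ in the white noise model
$$dY(t)=\theta(t)\,dt+dW(t),\qquad 0\le t\le1,\qquad \theta\ \text{is }\Lambda\text{-Lipschitz}, \tag{3.1}$$
and define
$$\kappa=\inf_{\Lambda>0}\Lambda^{-2/3}\rho(\Lambda). \tag{3.2}$$
By rescaling, $\Lambda^{-2/3}\rho(\Lambda)$ is the minimax risk for a 1-Lipschitz drift observed on $[0,\Lambda^{2/3}]$. It therefore decreases to $\kappa$, which is the classical constant for estimating a Lipschitz function at an endpoint.

We know no closed form for $\kappa$, but $0.88\le\kappa\le1.11$. The triangular weight function of width $6^{1/3}$ gives the upper bound $(4/3)^{1/3}$. This number is also the linear minimax risk in the subfamily $u(6^{1/3}-t)_+$, $|u|\le1$. For a bounded normal mean, the linear minimax risk is at most $1.25$ times the minimax risk [Donoho, Liu and MacGibbon (1990)], which gives the lower bound.

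**THEOREM 3.2.** *Let $n\to\infty$ and $\xi=\xi_n$.*

(a) *If $\alpha=1$ and $n\xi^2\to\infty$, which includes fixed $\xi$, then*
$$R_n(\xi)\sim2^{10/3}\kappa\,\Gamma\,(M\sigma^2)^{2/3}\,m^{1/3}n^{-2/3}.$$

(b) *If $\alpha>1$, $n\xi^2\to\infty$ and $n\xi^{\min(2\alpha,5)}\to0$, then*
$$R_n(\xi)\sim\frac{48\,\Gamma\sigma^2}{n\xi}.$$

(c) *If $\alpha\ge1$, $n\xi^2\to0$ and $n^2\xi^3\to\infty$, then*
$$R_n(\xi)\sim\frac{48\,\sigma^4}{n^2\xi^3}.$$

*In each case, estimators from Section 2 attain the stated maximal risk asymptotically, up to a factor arbitrarily close to one, under every error law in* (1.1).

The estimators for (b) and (c) are quadratic and do not use $M$, $\Gamma$ or $\sigma$. The estimator (2.5) for (a) uses $M$ and $\sigma$, and its function $\varphi$ comes from an existence argument. All of them use $\xi$. We do not treat adaptation to $\xi$ or $\alpha$, or the constants outside the ranges (a)–(c).

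For confidence statements, define
$$v_n=2\sigma^4\|k''\|^2\frac n{L^3}+4\sigma^2\|k'\|^2\frac\gamma L, \tag{3.3}$$
where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. We estimate $\sigma^2$ by the usual average of lagged difference estimators,
$$\hat\sigma^2=\frac1{2\ell(n-\ell)}\sum_{q=1}^{\ell}\sum_{j=1}^{n-\ell}(y_{j+q}-y_j)^2,\qquad \ell=\lceil n^{1/4}\rceil.$$
Let $\hat v_n$ be (3.3) with $\hat\sigma^2$ and $Q(k)_+$ in place of $\sigma^2$ and $\gamma$.

**THEOREM 3.3.** *Assume $\mu_4=E\varepsilon_1^4<\infty$. Let $k$ have order $\alpha$ with $k(0)=1$, and let $n^{1/3}\le L\le N/4$ and $L/n\to0$. For every sequence $f_n\in\mathcal F(\xi_n)$ such that*
$$(1+s\gamma)(L/n)^{2\alpha}+n^{-1}=o(v_n), \tag{3.4}$$
*we have*
$$\begin{pmatrix}\sqrt n(\hat\sigma^2-\sigma^2)\\ (Q(k)-\gamma)/\sqrt{\hat v_n}\end{pmatrix}\to_d\mathcal N_2\left(\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}\mu_4-\sigma^4&0\\0&1\end{pmatrix}\right).$$

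The third moment is unrestricted, and the resulting intervals for $\gamma$ need no estimate of $\mu_4$. The variance of the Müller–Stadtmüller estimator contains the end effect $12(\mu_4-\sigma^4)/(5L)$, which has no counterpart in (3.3). For $\alpha=1$ and $\gamma=0$, condition (3.4) reduces to $L=o(n^{3/5})$, so that $v_n$ can come arbitrarily close in order to $n^{-4/5}$.

## 4. Proofs of the main results.

Functions are identified with their vectors of values on the design. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The indices $t_\nu=\lceil n\tau_\nu\rceil-1$ mark the differences $d_i$ that contain a jump, and $B$ is the matrix with $Q(k)=y^TBy$ from Lemma A1. Constants $c,C$ do not depend on $n$, $\xi$ or $f$.

We use two standard inequalities. By Le Cam's two-point bound, if $f_0,f_1\in\mathcal F(\xi)$ and $|f_0-f_1|\le C$, then $R_n\ge c\{\gamma(f_0)-\gamma(f_1)\}^2$.

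The second is the van Trees inequality [Gill and Levit (1995)]. Consider a smooth family with Fisher information $I(t)$. Let $\pi$ be an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with information $I_\pi=\int\pi'^2/\pi$. Then the Bayes risk for a continuously differentiable target $\chi(t)$ is at least
$$\Big(\int\chi'\pi\Big)^2\Big/\Big(\int I\pi+I_\pi\Big). \tag{4.1}$$

**4.1. Proof of Theorem 3.1.** The risk $R_n(\xi)$ is nonincreasing in $\xi$ and at most $\Gamma^2$. We may therefore assume $\xi\ge n^{-2/3}$. Each of the three terms in $\psi_n$ is then at most one, and $L\ge n^{1/3}/4$.

By Lemmas A1 and A2 and $s\le1/\xi$,
$$E(Q(k)-\gamma)^2\le C\{\xi^{-1}(L/n)^{2\alpha}+L^{-1}+nL^{-3}\}.$$
The first term in braces is at most $1/L_0$, which gives the upper bound when $L=N/4$. If $L=L_0\le N/4$, then $n\xi^{2\alpha}\ge1$. Hence $\xi\ge n^{-1/2}$ and $L_0\ge n^{1/2}$, so $nL_0^{-3}\le1/L_0$. The upper bound follows in this case too.

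For the lower bound we treat the three terms separately. First compare the functions $u1_{[1-\xi,1]}$ for $u=\sqrt\Gamma$ and $u=\sqrt\Gamma(1-N^{-1/2})$. Their squared distance is at most $2\Gamma$, and their values of $\gamma$ differ by at least $\Gamma N^{-1/2}$. Thus $R_n\ge c/N$.

Next put $\beta=(mn)^{-1/(2\alpha+1)}$, so that $m\beta^{2\alpha}=1/(n\beta)\asymp1/L_0$ and $n\beta\ge1$. If $\beta>\xi$, this term is covered by $c/N$. Otherwise take $\tau_j=j/(m+1)$, $a=(\Gamma/m)^{1/2}$, $u=c_0\beta^\alpha$ and
$$f_0=a\sum_{j=1}^m1_{[\tau_j,1]},\qquad f_1=(a-u)\sum_{j=1}^m1_{[\tau_j,1]}+u\sum_{j=1}^m\omega\Big(\frac{\cdot-\tau_j}{\beta}\Big).$$
The derivatives of the smooth summands have nonoverlapping supports. So for small $c_0$, condition (1.2) holds and $u\le a$. Moreover $|f_0-f_1|^2\le m(n\beta+1)u^2\le2c_0^2$, while the values of $\gamma$ differ by at least $mau$. Therefore $R_n\ge c\,m\beta^{2\alpha}$.

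It remains to show $R_n\ge cn/N^3$. If this failed, there would be a sequence with $n\to\infty$ and $R_nN^3/n\to0$. Since $R_n\ge c/N$, it would satisfy $N^2/n\to0$, contradicting Lemma A4. □

**4.2. Proof of Theorem 3.2.**

*Upper bound in* (a). Fix $\Lambda$ and $\eta_0>0$, and use (2.5) with the functions of Lemma A3. Since $m^2=o(n)$, (2.4) gives
$$L/N\to0,\qquad n/L^2\to0,\qquad b^2\asymp mL^2/n^2.$$
Let $B_l$ be the matrix of $Q(k_l)$. We first show that, uniformly in $f$,
$$\tilde Q_l=k_l(0)\gamma+2h^TB_l(g+\varepsilon)+o(b)\quad\text{in }L^2. \tag{4.2}$$
If $m>\log n$, the remainder is $(g+\varepsilon)^TB_l(g+\varepsilon)$. By Lemma A1, its second moment is $O(L^2/n^2+1/n+n/L^3)=o(b^2)$.

Let $m\le\log n$, and let $V_z$ be the form $Q^{(z)}(k_l)$ evaluated at $g+\varepsilon$. Its array satisfies (A.1), and its matrix has zero diagonal and $O(L)$ nonzero rows. The calculation in Lemma A1 therefore gives
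$$EV_z^2\le C(L^4/n^4+L/n^2+L^{-2})\le CL^{-2}.$$
Call $z$ *near* if $|t_\nu-zL|\le3L$ for some $\nu$, and *far* otherwise. There are at most $7m$ near indices, and only their forms involve $h$. So the remainder in (4.2) equals
$$\sum_{z\text{ near}}V_z+\sum_{z\text{ near}}\{S(Q^{(z)})-Q^{(z)}\}+\sum_{z\text{ far}}S(V_z).$$
The first two sums have $L^2$ norm $O(m/L+mn^{-1/2})$. Since $|S(x)|\le n^{1/2}x^2$, the third has mean $O(n^{3/2}/L^3)=O(mn^{-1/2})$. Its summands are independent when their indices differ by more than six, so its variance is $O(n/L^3)$. As $b\ge cn^{-1/3}$, (4.2) follows.

We now identify the linear term, which vanishes if $\gamma=0$. For $\gamma>0$ define
$$\theta_n(x)=\frac2{b\sqrt\gamma}\sum_\nu\Delta_\nu\Big\{g\Big(\frac{t_\nu+\frac12+Lx}{n}\Big)-g\Big(\frac{t_\nu+\frac12-Lx}{n}\Big)\Big\},\qquad 0\le x\le1.$$
Then $\theta_n(0)=0$. Since $\sum|\Delta_\nu|\le\sqrt{m\gamma}$, the Lipschitz constant of $\theta_n$ is at most $4M\sqrt mL/(nb)=\Lambda$.

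Put $\pi_{lj}=\int_{(j-1)/L}^{j/L}p_l$. By Lemma A1(iv) and summation by parts, $2h^TB_l(g+\varepsilon)=b\sqrt\gamma\,X_{ln}$, where
$$X_{ln}=\sum_{j\ge1}\pi_{lj}\,\theta_n\Big(\frac{j-\frac12}{L}\Big)+\frac2{b\sqrt\gamma}\sum_{j\ge1}\sum_\nu\pi_{lj}\Delta_\nu(\varepsilon_{t_\nu+j}-\varepsilon_{t_\nu+1-j}).$$
The first sum is $\int p_l\theta_n+O(1/L)$. The errors in the second sum have distinct indices and coefficients of order $O(L^{-1/2})$. Furthermore,
$$\operatorname{cov}(X_{ln},X_{l'n})=L\sum_j\pi_{lj}\pi_{l'j}\to\int p_lp_{l'}.$$
Along any sequence of regression functions with $\gamma>0$, pass to a subsequence on which $\theta_n\to\theta$ uniformly. By Lindeberg's theorem, $(X_{ln})_l$ converges in law to $(\int p_l\,dY)_l$ from (3.1), and the second moments converge too. Since $\varphi$ is bounded and continuous and $\theta(0)=0$, Lemma A3 gives
$$\limsup_n\sup_fE\{X_{0n}+\varphi(X_{1n},\dots,X_{dn})\}^2\le\rho(\Lambda)+\eta_0. \tag{4.3}$$

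The function $\Phi$ is Lipschitz because $\varphi$ is Lipschitz with compact support. Also,
$$E\Big(\sqrt{(\tilde Q_0)_+}-\sqrt\gamma\Big)^2\le E|\tilde Q_0-\gamma|=O(b)\to0.$$
As $k_0(0)=1$ and $k_l(0)=0$ for $l\ge1$, (4.2) yields
$$\hat\gamma^*-\gamma=b\sqrt\gamma\,\{X_{0n}+\varphi(X_{1n},\dots,X_{dn})\}+o(b)$$
uniformly in $L^2$, where the first term is absent if $\gamma=0$. By (4.3) and (2.4), the maximal risk is at most
$$2^{10/3}\Gamma(M\sigma^2)^{2/3}m^{1/3}n^{-2/3}\,\Lambda^{-2/3}\{\rho(\Lambda)+\eta_0+o(1)\}.$$
Choose $\Lambda$ nearly attaining (3.2), and then take $\eta_0$ small.

*Lower bound in* (a). We embed a white noise problem by letting the jumps alternate in sign. Let $\theta$ be $M$-Lipschitz on $[0,1]$, and set
$$\bar\theta(t)=n\int_t^{t+1/n}\theta,\qquad \zeta=\bar\theta(0).$$
Let $\tau_j=j/(m+1)$ and $D(x)=\min_{1\le j\le m}|x-\tau_j|$. On the segment beginning at $\tau_j$, $0\le j\le m$, define
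$$f(x)=(-1)^j\bar\theta(D(x)).$$
This is a step function with levels $(-1)^j\zeta$ plus an $M$-Lipschitz function, so $\gamma=4m\zeta^2$.

Normal data (1.1) with this $f$ can be generated from an observation
$$dY=\theta\,dt+e\,dW,\qquad e=\sigma(2mn)^{-1/2}. \tag{4.4}$$
Indeed, by sufficiency, (4.4) is equivalent to $2m$ independent copies with noise level $\sigma n^{-1/2}$. Divide the design points into $2m$ groups, according to the nearest jump and the side of it on which they lie, and give each group one copy. At a design point $x$, take $\pm n$ times the increment of that copy over $[D(x),D(x)+1/n]$. Within a group these intervals do not overlap, so the resulting variables have the required joint law.

Fix $\eta\in(0,1/2)$, and put $a=(\Gamma/(4m))^{1/2}$ and $\mathcal I=[(1-2\eta)a,a]$. Let $\hat\gamma$ have maximal risk $R$, and let $\hat\zeta$ be the point of $\mathcal I$ nearest to $(\hat\gamma_+/(4m))^{1/2}$. If $\zeta\in\mathcal I$, then $f\in\mathcal F(\xi)$ and $|\hat\gamma-\gamma|\ge8m(1-2\eta)a|\hat\zeta-\zeta|$. Hence, in (4.4),
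$$E(\hat\zeta-\zeta)^2\le R':=\frac{R}{16m\Gamma(1-2\eta)^2}\qquad\text{whenever }\zeta\in\mathcal I. \tag{4.5}$$

To remove the restriction on $\zeta$, start from an observation $Y'$ with an arbitrary $M$-Lipschitz drift $\theta$ and noise level $e'=e(1+\eta^2)^{-1/2}$. With an independent Brownian motion $W^*$, form
$$Y_1=Y'+\eta e'W^*,\qquad Y_2=Y'-\eta^{-1}e'W^*.$$
These processes are independent, with noise levels $e$ and $e/\eta$. Note that $1/n=o(e^{2/3})$ and $e^{2/3}=o(a)$. The pilot estimator $P=e^{-2/3}Y_2(e^{2/3})$ satisfies $E(P-\zeta)^4=O(e^{8/3})$.

Add the constant $(1-\eta)a-P$ to the drift of $Y_1$, apply $\hat\zeta$, and subtract the same constant. When $|P-\zeta|\le\eta a$, (4.5) applies conditionally on $P$. Otherwise the error is at most $2|P-\zeta|$. The risk for $\zeta$ is therefore at most
$$R'+4(\eta a)^{-2}E(P-\zeta)^4=R'+o(e^{4/3}),$$
uniformly in $\theta$. Also $|\zeta-\theta(0)|\le M/n=o(e^{2/3})$.

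Randomization does not reduce a quadratic minimax risk, and the minimax risk for $\theta(0)$ from $Y'$ is $e'^2\rho(M/e')\ge\kappa M^{2/3}e'^{4/3}$. Letting $n\to\infty$ and then $\eta\to0$, we obtain
$$R_n\ge(1-o(1))\,16m\Gamma\kappa M^{2/3}\Big(\frac{\sigma^2}{2mn}\Big)^{2/3},$$
which is the value in (a).

*Upper bound in* (b). Use (2.2) with $L=N/(1+2\eta)$, $k(0)=1$ and $\int k=0$. Being even, $k$ has order $\alpha'=\min(\alpha,5/2)$. The function $g$ satisfies (1.2) with exponent $\alpha'$ and a possibly larger constant. By Lemma A2, the squared bias is
$$O(\xi^{2\alpha'-1}+\xi^{-1}n^{-2}+\xi^4)=o(1/N).$$
Since $n/L^3+1/n=o(1/L)$, Lemma A1 bounds the variance by
$$\frac{4\sigma^2\Gamma}{L}\Big\{\|k'\|^2+2\sup_{t\ge1}|H_k(t)|+o(1)\Big\},\qquad H_k(t)=\int k'(x)k'(x-t)\,dx. \tag{4.6}$$

Consider $k_*(x)=(1-|x|)(1-3|x|)$ on $[-1,1]$, which corresponds to $p(x)=4-6x$. Here $\|k_*'\|^2=8$, and $H_{k_*}$ vanishes on $[2,\infty)$. For $0\le u\le1$,
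$$H_{k_*}(2-u)=-\int_0^u(2-6x)(2-6(u-x))\,dx=-4u+12u^2-6u^3.$$
The right side lies in $[-1,2]$ and equals $2$ at $u=1$. So $\|k_*'\|^2+2\sup_{t\ge1}|H_{k_*}(t)|=12$.

This expression is continuous in $p\in L^2(0,1)$. The function $4-6x$ is an $L^2$ limit of functions in $C_c^\infty(0,1)$ with $\int p=1$ and $\int xp=0$, that is, with $k(0)=1$ and $\int k=0$. Taking such a kernel and a small $\eta$ in (4.6) proves the upper bound.

*Lower bound in* (b). Let $\tau_j=j/(m+1)$ and $a=(\Gamma/m)^{1/2}$. For fixed $K$ and $-Kn^{-1/2}\le t\le0$, put
$$f_t(x)=(a+t)\sum_{j=1}^m1_{[\tau_j,1]}(x)-t\{(m+1)x-\tfrac12\}.$$
The smooth part is linear, with slope tending to zero, and $|t|=o(a)$. Thus $f_t\in\mathcal F(\xi)$ for large $n$.

The derivative of $f_t$ in $t$ is a centered sawtooth of height one, so $I(t)\sim n/(12\sigma^2)$. The target $m(a+t)^2$ has derivative $2\sqrt{m\Gamma}(1+o(1))$. A rescaled fixed prior has $I_\pi=Cn/K^2$, and (4.1) gives
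$$R_n\ge(1-o(1))\frac{4m\Gamma}{n/(12\sigma^2)+Cn/K^2}.$$
Now use $m\sim1/\xi$ and let $K\to\infty$.

*Part* (c). The lower bound is Lemma A4. For the upper bound use (2.1) with small $\eta$, $L=N/(1+2\eta)$ and $k(0)=1$. By Lemma A1, the squared bias is $O(N/n)$ and $|Bf|^2=O(1/N)$. Both are $o(n/N^3)$ because $N^2=o(n)$. The maximal risk is therefore
$$(2\sigma^4\|k''\|^2+o(1))\,n/L^3.$$
The function $6x(1-x)$ is an $H^1$ limit of functions $p\in C_c^\infty(0,1)$ with $\int p=1$. Hence $\|k''\|^2=2\int p'^2$ can be made arbitrarily close to $24$. Letting $\eta\to0$ completes the proof. □

**4.3. Proof of Theorem 3.3.** For $q\le\ell$ we have $\sum_j(f_{j+q}-f_j)^2\le Cq$. On expanding $\hat\sigma^2$, the terms involving $f$ are therefore $O(\ell/n)$ in $L^2$. The products $\varepsilon_j\varepsilon_{j+q}$ contribute a centered term with variance $O(1/(n\ell))$. The squared errors contribute $n^{-1}\sum\varepsilon_i^2+O(\ell/n)$ in $L^2$. Thus
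$$\sqrt n(\hat\sigma^2-\sigma^2)=n^{-1/2}\sum_i(\varepsilon_i^2-\sigma^2)+o_p(1).$$
Lemmas A1 and A2 and (3.4) give $\operatorname{var}Q\sim v_n$ and $EQ-\gamma=o(\sqrt{v_n})$.

Let $T$ be the strictly lower triangular part of $2B$, and put $u=2Bf$ and $U=T\varepsilon$. Then
$$Q-EQ=\sum_i\varepsilon_i(u_i+U_i),\qquad \sum_iu_i=0.$$
For real $\lambda_1,\lambda_2$, consider the martingale differences
$$\lambda_1n^{-1/2}(\varepsilon_i^2-\sigma^2)+\lambda_2v_n^{-1/2}\varepsilon_i(u_i+U_i). \tag{4.7}$$
Their conditional variances add up to
$$\lambda_1^2(\mu_4-\sigma^4)+\lambda_2^2\frac{\sigma^2|u+U|^2}{v_n}+\frac{2\lambda_1\lambda_2E\varepsilon_1^3}{\sqrt{nv_n}}\sum_iU_i. \tag{4.8}$$

The absolute row and column sums of $T$ are $O(1/L)$, so $\|T\|_{\rm op}^2=O(L^{-2})=o(v_n)$. Also $|u|^2+\|T\|_F^2=O(v_n)$. Consequently,
$$\operatorname{var}\Big(\sum_iU_i\Big)=o(nv_n),\qquad \operatorname{var}(u^TU)=o(v_n^2),\qquad \operatorname{var}|U|^2\le C\|T\|_{\rm op}^2\|T\|_F^2=o(v_n^2).$$
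Since $\sigma^2E|u+U|^2=\operatorname{var}Q$, (4.8) converges in probability to $\lambda_1^2(\mu_4-\sigma^4)+\lambda_2^2$.

The first summands in (4.7) satisfy Lindeberg's condition because $\mu_4<\infty$. The second satisfy Lyapunov's condition, since
$$\sum_iE(u_i+U_i)^4\le C\max_iE(u_i+U_i)^2\;E|u+U|^2=O(L^{-2}v_n)=o(v_n^2).$$
Lindeberg's condition and the convergence of (4.8) to a constant imply asymptotic normality with that variance [Hall and Heyde (1980), Corollary 3.1]. The Cramér–Wold device gives the joint limit with $v_n$ in place of $\hat v_n$.

Finally, $|Q_+-\gamma|/L=O_p(\sqrt{v_n}/L)=o_p(v_n)$ and $\hat\sigma^2\to_p\sigma^2$. Hence $\hat v_n/v_n\to_p1$. □

## APPENDIX

**A.1. Technical lemmas.** The quadratic forms are used in three settings:

- (I) array (2.1), with $\eta=1$ and $L\le N/4$;
- (II) array (2.2), with $L=N/(1+2\eta)$;
- (III) array (2.1), with $L=N/(1+2\eta)$.

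In Lemmas A1 and A2, $k$ and $\eta$ are fixed and $L$ is sufficiently large. In (II) and (III), $\xi$ is also sufficiently small. All bounds are uniform over $\mathcal F(\xi)$.

**LEMMA A1.** *In each setting, $Q(k)=y^TBy$ for a symmetric matrix $B$ with the following properties.*

(i) *The diagonal entries and row sums of $B$ are zero, $|B_{ij}|\le CL^{-2}$, and $B_{ij}=0$ for $|i-j|>L+1$. Moreover,*
$$EQ=f^TBf,\qquad \operatorname{var}Q=4\sigma^2|Bf|^2+2\sigma^4\|B\|_F^2.$$

(ii) *$|(Bg)_i|\le C/n$, $|(Bh)_i|\le C/L$, $|Bh|^2\le C\gamma/L$, and*
$$\|B\|_F^2=\|k''\|^2nL^{-3}+O(nL^{-4}+L^{-2}).$$

(iii) *$h^TBh=k(0)\gamma$, $|g^TBg|\le CL/n$, and $|h^TBg|\le C\sqrt{s\gamma}\,L/n$.*

(iv) *In* (I) *and* (II), *$A_{j,t_\nu}=k((j-t_\nu)/L)$ for all $j$ and $\nu$. With $H_k$ as in* (4.6),
$$L|Bh|^2=\gamma\|k'\|^2+2\sum_{\nu<s}\Delta_\nu\Delta_{\nu+1}H_k\Big(\frac{t_{\nu+1}-t_\nu}{L}\Big)+O(\gamma/L).$$
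*In* (I) *the sum over $\nu$ vanishes.*

PROOF. Both arrays, defined on $\mathbb Z^2$ by their formulas, vanish unless $1\le i,j\le n-1$ and $|i-j|<L$. Summation by parts gives
$$B_{ij}=A_{ij}-A_{i-1,j}-A_{i,j-1}+A_{i-1,j-1}.$$
The functions $k$ and $\omega$ are smooth, and the last term of (2.2) is $O(L^{-2})$. Hence
$$|A_{ij}|\le C,\qquad |A_{ij}-A_{i-1,j}|\le C/L,\qquad |B_{ij}|\le C/L^2. \tag{A.1}$$
We have $k(1/L)=k(0)$, and (2.2) is used only with $k(0)=1$. Substitution therefore shows that $B_{ii}=0$ for both arrays. It follows that $\varepsilon^TB\varepsilon$ is centered, has variance $2\sigma^4\|B\|_F^2$, and is uncorrelated with every linear form in $\varepsilon$. For any vector $x$,
$$(Bx)_i=-\sum_j(A_{ij}-A_{i-1,j})(x_{j+1}-x_j), \tag{A.2}$$
so the row sums vanish. This proves (i).

The differences of $g$ are at most $M/n$ in modulus. Those of $h$ equal $\Delta_\nu$ at $t_\nu$ and vanish elsewhere. The $t_\nu$ are at distance at least $N-1\ge(1+\eta)L$ from each other and from $0$ and $n$. Thus $A_{t_\nu,t_{\nu'}}=k(0)1_{\{\nu=\nu'\}}$, and each row of (A.2) involves a bounded number of jumps. Together with (A.1), this gives (iii) and the first three bounds in (ii).

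In all but $O(L)$ rows, $B_{ij}=-L^{-2}k''((i-j)/L)+O(L^{-3})$. A Riemann sum then gives the formula for $\|B\|_F^2$.

In (I) and (II), the weights equal one within distance $L$ of every $t_\nu$, which gives the first claim of (iv). For the second, insert
$$A_{i,t_\nu}-A_{i-1,t_\nu}=L^{-1}k'((i-t_\nu)/L)+O(L^{-2})$$
into (A.2), square, and sum over $i$. Only neighboring jumps interact in (II), and no two jumps interact in (I). □

**LEMMA A2.** *Let $k$ have order $\alpha$ and $k(0)=1$. In setting* (I),
$$|EQ-\gamma|\le C(1+\sqrt{s\gamma})\{(L/n)^\alpha+n^{-1}\}.$$
*In setting* (II) *the same bound holds with the additional term $C(L/n)^2$.*

PROOF. For $L\le i\le n-L$, let $G_i=\sum_jk((j-i)/L)(g_{j+1}-g_j)$. We claim that
$$|G_i|\le C\{(L/n)^\alpha+n^{-1}\}. \tag{A.3}$$
This is immediate for $\alpha=1$.

For $\alpha>1$, the function $g'$ differs from each of its Taylor polynomials of degree $r-1$ by at most $M$ on $[0,1]$. These polynomials are thus bounded by $2M$, so $g',\dots,g^{(r)}$ are uniformly bounded. For $|j-i|\le L$, Taylor's formula gives
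$$g_{j+1}-g_j=n^{-1}P_i((j-i)/n)+O(n^{-1}(L/n)^{\alpha-1}),$$
where $P_i$ has degree less than $r$ and bounded coefficients. For $q<r$,
$$\sum_jk(j/L)(j/L)^q=L\int k(x)x^q\,dx+O(1)=O(1).$$
This proves (A.3).

Now $EQ-\gamma=2h^TBg+g^TBg$, and $h^TBg=\sum_\nu\Delta_\nu G_{t_\nu}$. In (I), $g^TBg=\sum_iw_i(g_{i+1}-g_i)G_i$. In (II), each row of $A$ with $\min(i,n-i)\ge N$ contributes $(g_{i+1}-g_i)G_i$, and the other $O(L)$ rows contribute $O(L^2/n^2)$ in total. Both assertions follow from (A.3). □

**LEMMA A3.** *Let $\Lambda,\eta_0>0$. There exist $p_0,\dots,p_d\in C_c^\infty(0,1)$, with $\int p_0=1$ and $\int p_l=0$ for $l\ge1$, and a compactly supported Lipschitz function $\varphi$, such that in model* (3.1), *with $X_l=\int p_l\,dY$,*
$$\sup_\theta E\{X_0+\varphi(X_1,\dots,X_d)-\theta(0)\}^2\le\rho(\Lambda)+\eta_0.$$

PROOF. Put $\eta=\eta_0/5$. Write $\theta=u+\vartheta$, where $u$ is constant and $\int\vartheta=0$. Then $|\vartheta|\le\Lambda$, and $\vartheta$ ranges over a compact subset of $L^2$. Choose an orthonormal basis $p_1,p_2,\dots$ of the mean zero functions from $C_c^\infty(0,1)$. Observing $Y$ is equivalent to observing the independent pair $Y(1)=u+W(1)$ and $X=(X_1,X_2,\dots)$. The law of $X$ depends only on $\vartheta$.

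The first step is the classical Hunt–Stein reduction. Take $\hat\theta$ with maximal risk at most $\rho(\Lambda)+\eta$, and give $u$ the prior $\mathcal N(0,K)$. Let $\chi(X)$ be the average of $\hat\theta-E(u\mid Y(1))$ over the marginal law of $Y(1)$. By orthogonality and Jensen's inequality, for every $\vartheta$,
$$\rho(\Lambda)+\eta\ge\frac K{1+K}+E\{\chi(X)-\vartheta(0)\}^2.$$
Take $K$ large and truncate $\chi$ to $[-\Lambda,\Lambda]$. Its maximal risk for $\vartheta(0)$ is then at most $\rho(\Lambda)-1+2\eta$.

With independent standard normal variables $Z_l$ and $0<\lambda<1$, set
$$X_l^*=\lambda X_l+\sqrt{1-\lambda^2}\,Z_l\quad(l\le d),\qquad X_l^*=Z_l\quad(l>d).$$
Both $X$ and $X^*$ have independent normal coordinates of variance one. By compactness, their mean sequences are uniformly close in $\ell^2$ when $d$ is large and $\lambda$ is near one. Their laws are then uniformly close in total variation. We may thus arrange that $\chi(X^*)$ has maximal risk at most $\rho(\Lambda)-1+3\eta$.

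By Jensen's inequality, the same bound holds for $\varphi(X_1,\dots,X_d)=E\{\chi(X^*)\mid X\}$. As a Gaussian convolution of a bounded function, $\varphi$ is bounded and Lipschitz. The means of the $X_l$ are bounded, so multiplying $\varphi$ by a wide smooth cutoff costs at most another $\eta$.

Consequently $Y(1)+\varphi$ has maximal risk at most $\rho(\Lambda)+4\eta$ for $\theta(0)$. Finally choose $p_0\in C_c^\infty(0,1)$, with integral one, close to the constant $1$ in $L^2$. Since $E\{X_0-Y(1)\}^2\le(1+\Lambda^2)\int_0^1(p_0-1)^2$, the lemma follows. □

**LEMMA A4.** *Let $n\to\infty$, $N^2/n\to0$ and $N^3\ge n$. Then $\liminf R_nN^3/n>0$. If also $N^3/n\to\infty$, then $\liminf R_nN^3/n\ge48\sigma^4$.*

PROOF. We take $g=0$ and use a prior with random signs, as in Ingster's method for nonparametric testing. The constant comes from mixing two step lengths.

Fix $\eta\in(0,1)$ and an integer $K\ge3$, and set
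$$N_1=\lceil N\rceil,\qquad N_2=\lceil(1+\eta)N\rceil,\qquad \lambda_1=1+\frac1{2\eta},\qquad \lambda_2=-\frac1{2\eta}.$$
Let $U=KN_1$. Divide the design into $J=\lfloor n/(U+N_2+2N_1)\rfloor$ blocks of length $U+N_2+2N_1$, and let $f$ vanish on any remaining points. Put $a^2=\Gamma/(2J)$. In the coordinates of a block, let
$$I_l(u)=\{N_1+u+1,\dots,N_1+u+N_l\},\qquad l=1,2.$$

For $|t|\le\eta/6$, generate the blocks independently as follows. With probability $1/3-t$, the function vanishes on the block. With probability $1/3+t\lambda_l$, it equals $\pm a$ on $I_l(u)$ and zero elsewhere, with a fair sign and with $u$ uniform on $\{0,\dots,U-1\}$. Every realization is the vector of values of a step function in $\mathcal F(\xi)$. Since $\gamma/\Gamma$ is the fraction of occupied blocks,
$$E_t\gamma=\Gamma(2/3+t),\qquad \operatorname{var}_t\gamma\le\Gamma^2/J=o(n/N^3). \tag{A.4}$$

Relative to pure noise, a step of random sign on a set $I$ has likelihood ratio
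$$\mathcal L_I=\exp\Big(-\frac{a^2|I|}{2\sigma^2}\Big)\cosh\Big(\frac a{\sigma^2}\sum_{i\in I}y_i\Big).$$
Under pure noise, $E\mathcal L_I=1$ and $E\mathcal L_I\mathcal L_{I'}=\cosh(a^2|I\cap I'|/\sigma^2)$.

Let $q_t$ be the likelihood ratio of one block. Because $a^2N\asymp N^2/n\to0$ and $\cosh\ge1$, we have $q_t\ge1-o(1)$ uniformly in $t$ and $y$. Also,
$$\partial_tq_t=U^{-1}\sum_l\sum_u\lambda_l(\mathcal L_{I_l(u)}-1).$$
The Fisher information of one block is the pure noise expectation of $(\partial_tq_t)^2/q_t$. Expanding $\cosh$ bounds it by
$$(1+o(1))\Big\{\frac{a^4}{2\sigma^4U^2}\sum_{u,u'}F(u-u')+O(a^8N^4)\Big\}, \tag{A.5}$$
where
$$F(v)=\sum_{l,l'}\lambda_l\lambda_{l'}|I_l(0)\cap I_{l'}(v)|^2,\qquad v\in\mathbb Z.$$
Since $F=O_\eta(N^2)$ and $F(v)=0$ for $|v|\ge N_2$,
$$\sum_{u,u'}F(u-u')=U\sum_vF(v)+O_\eta(N^4).$$
Counting pairs of points in an intersection according to their difference $j$ gives
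$$\sum_vF(v)=\sum_{j\in\mathbb Z}\Big\{\sum_l\lambda_l(N_l-|j|)_+\Big\}^2\sim N^3\int\phi^2,$$
where $\phi(x)=\lambda_1(1-|x|)_++\lambda_2(1+\eta-|x|)_+$. This function equals $1/2-|x|$ on $[-1,1]$ and returns linearly to zero at $|x|=1+\eta$. Hence $\int\phi^2=(1+\eta)/6$.

Multiply (A.5) by $J$, and use $a^2=\Gamma/(2J)$ and $JU=n\{1+O(1/K)+o(1)\}$. The total information satisfies
$$\sup_tI(t)\le\frac{\Gamma^2N^3}{48\sigma^4n}\{1+\eta+O_\eta(1/K)+o(1)\}.$$
Apply (4.1) to $\Gamma(2/3+t)$, with a fixed prior of finite information on $[-\eta/6,\eta/6]$. By (A.4) and Minkowski's inequality,
$$\sqrt{R_n}\ge\frac{\Gamma}{\{\sup_tI(t)+I_\pi\}^{1/2}}-o\big(\sqrt{n/N^3}\big).$$
As $N^3\ge n$, the first assertion follows. If $N^3/n\to\infty$, then $I_\pi$ is negligible, and the second assertion follows on letting $K\to\infty$ and then $\eta\to0$. □
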